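# Momentum must subtract: the complexity of stochastic momentum methods for non-convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive momentum finds an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic gradients. It differs from ordinary momentum by one subtracted gradient. We prove that subtraction is necessary and determine how much of it is needed. For methods with one momentum vector whose incoming weights satisfy $\sum|a_q|\le\kappa\sum a_q$, the optimal complexity is $\tilde\Theta(\epsilon^{-3}+\kappa^{-2}\epsilon^{-4})$. In particular, heavy-ball momentum and Adam need $\Omega(\epsilon^{-4})$ gradients, and $\Omega(n\epsilon^{-2})$ on sums of $n$ functions, under every parameter schedule and every order of the data. A new one-sample method attains the upper bound on general Riemannian manifolds. A second lower bound shows that subtraction without memory gives no improvement over SGD.

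## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal M}F(x):=\mathbb E_\omega[f(x,\omega)],\tag{1}$$
where $\mathcal M$ is a Riemannian manifold, possibly Euclidean, and $F$ is smooth but need not be convex. If $\omega$ is uniform on $n$ values, (1) is a finite sum. The goal is a point with gradient norm at most $\epsilon$.

Stochastic gradient descent (SGD) reaches this goal with $\mathcal O(\epsilon^{-4})$ gradients (Ghadimi and Lan 2013). Under mean-squared smoothness, recursive estimators need only $\mathcal O(\epsilon^{-3})$, or $\mathcal O(n+\sqrt n\,\epsilon^{-2})$ on finite sums (Fang et al. 2018). The exponent 3 is optimal (Arjevani et al. 2023). Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019) recast the recursion as a form of momentum, and Han and Gao (2020) extended it to manifolds as RSRM. Han and Gao found RSRM faster in experiments than SGD, ordinary momentum and several adaptive methods. They also pointed out that it was unknown, even in Euclidean space, whether ordinary momentum improves on SGD.

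Known lower bounds do not explain this comparison. The $\Omega(\epsilon^{-4})$ bound of Arjevani et al. uses an oracle without mean-squared smoothness. Drori and Shamir (2020) prove $\Omega(\epsilon^{-4})$ for SGD with adaptive scalar step sizes and fresh noise at every step. Kidambi et al. (2018) show that momentum can fail to accelerate streaming least squares. These two results exclude sample reuse, on which recursive momentum relies.

Reuse can help. A well-chosen data order beats random reshuffling (Lu, Guo, and De Sa 2022), and reuse of mini-batches has been proposed as an implicit form of variance reduction (arXiv:2612.46078). The lower bounds of Cha, Lee, and Yun (2023) allow arbitrary permutations, but assume a constant step size and no momentum. These results leave open whether some schedule, preconditioner or data order lets a standard optimizer match recursive momentum.

We answer this question using the *cancellation ratio* $\kappa$: the total absolute weight of the gradients entering the momentum vector, divided by their net weight. Our **contributions** are as follows.

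- Every method with ratio $\kappa$ needs $\Omega(\kappa^{-2}\epsilon^{-4})$ gradients. On finite sums without a variance bound it needs $\Omega(n\epsilon^{-2})$, the cost of gradient descent. This holds even if the method selects its samples and coordinate-wise parameters with full knowledge of the problem.
- For every $\kappa$, a new one-sample method attains $\tilde{\mathcal O}(\epsilon^{-3}+\kappa^{-2}\epsilon^{-4})$ on general manifolds. Up to logarithms, a ratio of order $\epsilon^{-1/2}$ is therefore necessary and sufficient for the optimal rate.
- Methods that combine only gradients at the current point need $\Omega(\epsilon^{-4})$ gradients, even with arbitrary real weights.

**Table 1: Complexity under mean-squared smoothness, with sample reuse allowed**

| Methods | Ratio $\kappa$ | Complexity | Source |
|---|---|---|---|
| SGD, AdaGrad, RMSProp, heavy ball, Adam, AMSGrad | $1$ | $\Omega(\epsilon^{-4})$ | Theorem 1 |
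| Nesterov momentum, any fixed parameter | $\le3$ | $\Omega(\epsilon^{-4})$ | Theorem 1 |
| RSRM with $\rho_t\ge\rho$ | $\le2/\rho$ | $\Omega(\rho^2\epsilon^{-4})$ | Theorem 1 |
| RSRM with $\rho_t\propto t^{-2/3}$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-3})$ | Han and Gao |
| Nested momentum | any | $\tilde{\mathcal O}(\epsilon^{-3}+\kappa^{-2}\epsilon^{-4})$ | Theorem 2 |
| No memory, real weights | unrestricted | $\Omega(\epsilon^{-4})$ | Theorem 3 |

Section 2 gives the assumptions. Section 3 defines the class of methods and the new algorithm. Section 4 states the results, which are proved in the Supplementary Material.

## 2 Preliminaries

The manifold carries a retraction $R$ and an isometric vector transport $\mathcal T_x^y:T_x\mathcal M\to T_y\mathcal M$ along each step $y=R_x(\xi)$. In Euclidean space, $R_x(\xi)=x+\xi$ and the transport is the identity.

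**Notations.** Along a trajectory $x_{t+1}=R_{x_t}(\xi_t)$, we identify all tangent spaces by composing the transports of successive steps, and omit $\mathcal T$. We write $g(x,\omega)=\operatorname{grad}f(x,\omega)$ and $G_t=\operatorname{grad}F(x_t)$. A tilde hides powers of $\log(\sigma/\epsilon)$.

We use the assumptions of Han and Gao, stated globally and with a common smoothness constant.

**Assumption 1.** $F(x_1)-\inf F\le\Delta$.

**Assumption 2.** For all $x$, $\mathbb E_\omega g(x,\omega)=\operatorname{grad}F(x)$ and $\mathbb E_\omega\|g(x,\omega)-\operatorname{grad}F(x)\|^2\le\sigma^2$.

**Assumption 3.** For all $x$ and $\xi$, $F(R_x(\xi))\le F(x)+\langle\operatorname{grad}F(x),\xi\rangle+\frac L2\|\xi\|^2$.

**Assumption 4.** For all $y=R_x(\xi)$, $\mathbb E_\omega\|g(y,\omega)-\mathcal T_x^yg(x,\omega)\|^2\le L^2\|\xi\|^2$.

**Definition 1 ($\epsilon$-approximate solution).** An output $\tilde x$ is $\epsilon$-approximate if $\mathbb E\|\operatorname{grad}F(\tilde x)\|\le\epsilon$.

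This is the criterion of Arjevani et al. Our lower bounds hold for every individual run, so they also apply to the mean-square criterion of Han and Gao.

## 3 Algorithms

### 3.1 Momentum and cancellation

Ordinary and recursive momentum update a search direction by, respectively,
$$d_t=(1-\rho_t)d_{t-1}+\rho_tg(x_t,\omega_t),\tag{2}$$
$$d_t=(1-\rho_t)d_{t-1}+g(x_t,\omega_t)-(1-\rho_t)g(x_{t-1},\omega_t).\tag{3}$$
The incoming gradients have net weight $\rho_t$ in both. Their total absolute weight is $\rho_t$ in (2) and $2-\rho_t$ in (3).

**Definition 2 ($\kappa$-momentum method).** Let $\kappa\ge1$. A run of a $\kappa$-momentum method starts from $d_0=0$ and satisfies
$$d_t=\beta_td_{t-1}+\sum_{q\in Q_t}a_q\,g(z_q,\omega_q),\qquad x_{t+1}=R_{x_t}(-\eta_td_t),\tag{4}$$
where $z_q\in\{x_1,\dots,x_t\}$, the samples $\omega_q$ are arbitrary, and
$$\beta_t\ge0,\qquad\eta_t\ge0,\qquad\sum_{q\in Q_t}|a_q|\le\kappa\sum_{q\in Q_t}a_q.\tag{5}$$
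Its cost is $\sum_t|Q_t|$.

In Euclidean space, a *coordinate-wise* $\kappa$-momentum method may choose different coefficients in each coordinate, subject to (5). It may also use weight decay, $x_{t+1}=\gamma_tx_t-\eta_td_t$, with $\gamma_t\ge0$ in each coordinate.

The definition places no restriction on how samples and coefficients are selected. If each evaluated gradient enters a bounded number of updates, the cost is within a constant factor of the number of evaluations. This is true of all the following examples.

- Heavy ball, AdaGrad, RMSProp, Adam, AdamW and AMSGrad have $\kappa=1$. Their preconditioners only change $\eta_t$, as do normalizing, clipping or taking the sign of $d_t$. The Euclidean versions of all baselines tested by Han and Gao are of this kind.
- Nesterov momentum with $\beta\in[0,1]$ can be written $d_t=\beta d_{t-1}+(1+\beta)g_t-\beta g_{t-1}$, where $g_t$ is the current mini-batch gradient. It has $\kappa\le3$.
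- RSRM has $\kappa=\max_t(2-\rho_t)/\rho_t$.

### 3.2 Proposed nested momentum

Cutkosky, Mehta, and Orabona (2023) showed that a block of clipped momentum steps either decreases $F$ or visits points whose average gradient is small. We use the second outcome to reduce variance. A stochastic gradient at a random point of such a block has almost zero mean. It can therefore be subtracted as a control variate, with no estimate of its mean added back. The reduced variance makes a block of smaller radius affordable, and that block supplies a better control variate in turn. Nested reference points also occur in Zhou, Xu, and Gu (2018), whose estimator adds back stored batch gradients.

Let $k\ge3$ be the least integer with $3^k\ge90(k+1)^2\sigma/\epsilon$. Set
$$\theta=\frac2{\kappa+1},\qquad J=\lceil\log_2(k+1)\rceil,\qquad K_l=3^{\max\{0,\,k+1-2^l\}}\quad(0\le l\le J),$$
$$\alpha=\frac\sigma{K_0},\qquad r_l=\frac{\alpha K_l}L,\qquad M_l=K_{l-1}^2+\lceil\theta^2K_0^2\rceil\quad(1\le l\le J).$$

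> **Algorithm 1: Riemannian nested momentum**
>
> Call Block$(1,\emptyset)$ consecutively $I=\lceil\Delta/(\alpha r_1)\rceil$ times. Output the first point of a uniformly chosen level-$J$ block.
>
> **Block**$(l,B^-)$ continues from the current iterate.
>
> 1. Set $d=0$, $V=0$ and $D=r_l/M_l$.
> 2. Repeat $M_l$ times, with $x_t$ the current iterate:
>    - Draw a fresh $\omega$. If $l=1$, set $v_t=g(x_t,\omega)$. Otherwise draw $z$ uniformly from $B^-$ and set $v_t=g(x_t,\omega)-(1-\theta)g(z,\omega)$.
>    - Move to $x_{t+1}=R_{x_t}(-d)$.
>    - Add $\|v_t\|^2$ to $V$. If $V>0$, replace $d$ by the projection of $d+D\sqrt{2/V}\,v_t$ onto the ball of radius $D$.
> 3. Let $B$ be the list of these $M_l$ points $x_t$. If $l<J$, call Block$(l+1,B)$ consecutively $K_l/(3K_{l+1})$ times.

The number of calls in step 3 is an integer, since the $K_l$ are strictly decreasing powers of 3. Projection onto a ball multiplies by a nonnegative scalar, and $(2-\theta)/\theta=\kappa$. Algorithm 1 is thus a $\kappa$-momentum method with scalar coefficients. Each step uses one sample and at most two gradients.

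## 4 Convergence results

The first lower bound rests on a function that can be solved only by making one coordinate change sign many times.

**Lemma 1 (Alternating chain).** *There is an absolute constant $\ell\ge1$ such that, for every $T\ge1$, some function $W(y,u)$ on $\mathbb R\times\mathbb R^T$ has the following properties.*

*(a) $\nabla W$ is $\ell$-Lipschitz, $|\partial_yW|\le\ell$, and $W(0)-\inf W\le\ell T$.*

*(b) If $u_T=0$, then $\|\nabla W(y,u)\|\ge2$.*

*(c) If $u_j=\dots=u_T=0$, then $\partial_{u_i}W=0$ for $i>j$. Moreover, $\partial_{u_j}W=0$ unless $(-1)^jy>0$.*

We take $n$ copies of $W$. In each copy, one sample pushes $y$ strongly upward and all other samples push it weakly downward. Reddi, Kale, and Kumar (2018) used this noise pattern to make Adam diverge. Here it ensures that momentum can turn upward only when that copy's own sample is used again.

**Theorem 1 (Lower bound for momentum methods).** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, $n\ge1$ and $\epsilon^2\le c\Delta L$. There is a sum of $n$ functions on a Euclidean space of dimension $\mathcal O(n\Delta L\epsilon^{-2})$, with $x_1=0$, such that:*

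- *Assumptions 1, 3 and 4 hold;*
- *each $f(\cdot,\omega)-F$ is linear, with squared gradient norm at most $n\kappa^2\epsilon^2/c$;*
- *every run of a coordinate-wise $\kappa$-momentum method with cost at most $cn\Delta L\epsilon^{-2}$ has $\|\nabla F\|>\epsilon$ on the whole linear span of its iterates.*

*If $c\sigma^2\ge\kappa^2\epsilon^2$, taking $n=\lfloor c\sigma^2/(\kappa^2\epsilon^2)\rfloor$ gives the lower bound $\Omega(\Delta L\sigma^2\kappa^{-2}\epsilon^{-4})$ under Assumptions 1 to 4.*

Gradient differences on this instance are noiseless. After one full gradient, recursion (3) with $\rho_t=0$ reproduces gradient descent and solves it at cost $\mathcal O(n+\Delta L\epsilon^{-2})$.

We now turn to Algorithm 1. An *epoch* is a level-1 block together with all its descendants. For a block $B$ with parent $B^-$, let $m_B$ be the average of $G_t$ over its points, and put
$$\delta_B=\|m_B-(1-\theta)m_{B^-}\|,$$
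with $m_{B^-}=0$ at level 1.

**Lemma 2 (Descent in one block).** *Suppose Assumptions 1 to 4 hold. Let $B$ be a level-$l$ block and $B_1$ the level-1 block of its epoch. The expected change of $F$ over the $M_l$ steps of $B$ is at most*
$$r_l\,\mathbb E\Big[-\delta_B+\|m_{B^-}\|+14\alpha+\frac{4\delta_{B_1}}{K_0}\Big].$$

The term $\|m_{B^-}\|$ accounts for the bias of the control variate. It is large only if an ancestor of $B$ has large $\delta$, and the descent in that ancestor pays for it.

**Theorem 2 (Convergence and complexity of nested momentum).** *Suppose Assumptions 1 to 4 hold and $\epsilon\le\min\{\sigma/2,\Delta L/\sigma\}$. For every $\kappa\ge1$, Algorithm 1 returns an $\epsilon$-approximate solution using*
$$\tilde{\mathcal O}\Big(\frac{\Delta L\sigma}{\epsilon^3}+\frac{\Delta L\sigma^2}{\kappa^2\epsilon^4}\Big)$$
*stochastic gradients.*

Arjevani et al. (2023) consider randomized algorithms that see the problem only through the oracle and query each fresh sample at a bounded number of points. For $\epsilon$ below a constant multiple of $\sqrt{\Delta L}$, they prove that every such algorithm needs $\Omega(\Delta L\sigma\epsilon^{-3})$ gradients on some Euclidean problem satisfying Assumptions 1 to 4. Algorithm 1 belongs to their model, so their bound and Theorems 1 and 2 give the following.

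**Corollary 1.** *Let $\epsilon$ be below a small constant multiple of $\min\{\sigma,\Delta L/\sigma\}$. In that oracle model, the minimax complexity of $\kappa$-momentum methods is*
$$\tilde\Theta\Big(\frac{\Delta L\sigma}{\epsilon^3}+\frac{\Delta L\sigma^2}{\kappa^2\epsilon^4}\Big),$$
*uniformly in $\kappa\ge1$.*

Finally, we remove memory and allow unlimited subtraction:
$$x_{t+1}=x_t+\sum_{\omega\in\mathcal S_t}a_{t,\omega}\nabla f(x_t,\omega),\qquad a_{t,\omega}\in\mathbb R.\tag{6}$$
Signs no longer constrain the run, so a different construction is needed. It places flat stretches along $y$, on which only one sample can move $y$ at all. Below, indices are taken modulo $T$, and the *cell* of $(y,u)$ is $\lfloor y\rfloor\bmod T$.

**Lemma 3 (Staircases).** *There is an absolute constant $\ell$ such that, for every $T\ge4$, there are functions $\Lambda_\tau(y,u)$ on $\mathbb R\times\mathbb R^T$, indexed by $\tau\in\{0,1\}^T$, with the following properties. Write $W_\tau=\Lambda_\tau-y$.*

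*(a) $\nabla W_\tau$ is $\ell$-Lipschitz and $W_\tau(0)-\inf W_\tau\le17T$.*

*(b) If $u$ has at most $T/8$ nonzero entries, then $\|\nabla W_\tau(y,u)\|\ge1/4$.*

*(c) In cell $j$, $\nabla\Lambda_\tau$ depends on $\tau$ only through $\tau_j$. There, $\partial_{u_i}\Lambda_\tau=0$ whenever $u_i=0$ and $i\notin\{j-1,j,j+1\}$.*

*(d) For each $y$ in cell $j$, at least one value of $\tau_j$ gives $\partial_y\Lambda_\tau(y,u)=0$ for all $u$.*

A run could jump over the flat stretches of a single staircase. Our instance contains all $2^T$ staircases, and no choice of coefficients succeeds on most of them.

**Theorem 3 (Lower bound without memory).** *There is an absolute constant $c>0$ with the following property. For $n\ge1$ and $\epsilon^2\le c\Delta L$, there is a sum of $n$ functions on a Euclidean space, with $x_1=0$, such that:*

- *Assumptions 1, 3 and 4 hold;*
- *each $f(\cdot,\omega)-F$ is linear, with squared gradient norm at most $64n\epsilon^2$;*
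- *every sequence (6) with $\sum_t|\mathcal S_t|\le cn\Delta L\epsilon^{-2}$ has $\|\nabla F(x_t)\|>\epsilon$ for all $t$.*

*If $\sigma\ge8\epsilon$, taking $n=\lfloor\sigma^2/(64\epsilon^2)\rfloor$ gives the lower bound $\Omega(\Delta L\sigma^2\epsilon^{-4})$ under Assumptions 1 to 4.*

Gradient descent and SGD match Theorem 3, and Theorem 1 for bounded $\kappa$, up to constant factors.

## 5 Conclusion

Recursive momentum needs both its memory and its subtraction. If either is removed, no schedule or data order improves on the worst-case rate of SGD. Between ordinary and recursive momentum, the optimal complexity falls as $\kappa^{-2}$ until it reaches $\epsilon^{-3}$.

Theorem 1 does not cover methods with several independent momentum vectors, tables of gradients, or queries away from the trajectory. The instance of Theorem 3 has exponential dimension. Algorithm 1 stores earlier iterates and transports gradients along the trajectory, and we have analyzed only its gradient count.

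---

# Supplementary Material

## A Proof of Lemma 1

We start from the chain of Carmon et al. (2020). With the convention $u_0=1$, it is
$$H(u)=\sum_{j=1}^T\big[\Psi(-u_{j-1})\Phi(-u_j)-\Psi(u_{j-1})\Phi(u_j)\big].$$
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. We use three facts (Arjevani et al. 2023, Lemma 2):

- $H(0)-\inf H\le12T$;
- $\nabla H$ is $152$-Lipschitz;
- $\|\nabla H(u)\|>1$ if $u_T=0$.

Direct differentiation shows that, when $u_j=\dots=u_T=0$,
$$\partial_{u_i}H=0\quad(i>j),\qquad\partial_{u_j}H=-\sqrt e\,\Psi(|u_{j-1}|).\tag{7}$$

**Construction.** We cancel the last derivative when $y$ has the wrong sign. The modification is localized by a cutoff on the tail of $u$, a device also used by Arjevani et al.

Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $u_{\ge j}=(u_j,\dots,u_T)$. For a constant $\delta\le1/16$ chosen below, define
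$$\pi_j(u)=\big(1-\chi(4|u_{j-1}|)\big)\chi(8\|u_{\ge j}\|),\qquad P_j(u)=\sqrt e\,\Psi(|u_{j-1}|)\,u_j\,\chi(\|u_{\ge j}\|/\delta).$$
These functions are smooth, with first and second derivatives bounded independently of $j$ and $T$. We have $|P_j|\le9\delta$, and $\pi_j=1$ on the support of $P_j$.

Both functions vanish, with all derivatives, outside
$$U_j=\{u:|u_{j-1}|>1/4,\ \|u_{\ge j}\|<1/4\}.$$
The sets $U_j$ are disjoint, because $\|u_{\ge j}\|\ge|u_{j'-1}|$ for $j<j'$.

Choose an absolute constant $\mu\in(0,1]$ with $\mu\|\nabla\pi_j\|\le1/2$ everywhere. Put $c_1=\frac\mu2\operatorname{sech}^2(3)$, and choose $\delta$ so that $9\delta\|\chi'\|_\infty\le c_1$. Let $w$ be the even function with $w(0)=0$ and $w'(y)=1-\chi(y-1)$ for $y\ge0$. With $s_j=(-1)^j$, set
$$W_0(y,u)=H(u)+w(y)+\sum_{j=1}^T\big[\chi(s_jy)P_j(u)-\mu\tanh(s_jy)\pi_j(u)\big],\qquad W=\frac2{c_1}W_0.$$

**Property (a).** At any point, at most one summand contributes to the value, gradient or Hessian of the sum. All three are therefore bounded by absolute constants. Since $w\ge0$ and $w',w''$ are bounded, (a) follows from the facts about $H$.

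**Property (b).** Let $u_T=0$. Suppose first that no $j$ has both $u\in\operatorname{supp}P_j$ and $s_jy<2$. Then every $\chi(s_jy)\nabla P_j(u)$ vanishes, so $\|\nabla_uW_0\|\ge1-1/2\ge c_1$.

Otherwise take such a $j$. Since $\pi_j(u)=1$,
$$s_j\partial_yW_0=w'(s_jy)+\chi'(s_jy)P_j(u)-\mu\operatorname{sech}^2y.$$
If $-3\le s_jy<2$, the right side is at most $0+c_1-2c_1=-c_1$. If $s_jy<-3$, it is at most $-1$. In every case $\|\nabla W_0\|\ge c_1$.

**Property (c).** Let $u_{\ge j}=0$. The summands with index above $j$ vanish near $u$. The others depend on $u_{\ge j}$ only through the tail cutoffs and the explicit factor $u_j$ in $P_j$. A tail cutoff has zero partial derivative in any coordinate that equals zero. By (7), $\partial_{u_i}W_0=0$ for $i>j$, and
$$\partial_{u_j}W_0=-\sqrt e\,\Psi(|u_{j-1}|)\big(1-\chi(s_jy)\big).$$
This vanishes when $s_jy\le1$. ∎

## B Proof of Theorem 1

**The instance.** Take $\ell$ from Lemma 1 and set
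$$c=\frac1{12\ell^2},\qquad T=\Big\lfloor\frac{\Delta L}{\ell^2\epsilon^2}\Big\rfloor\ge12,\qquad\lambda=\frac{\ell\epsilon}{L\sqrt n}.$$
Write $x=(x^1,\dots,x^n)$ with $x^i=(y^i,u^i)\in\mathbb R\times\mathbb R^T$. For $\omega\in\{1,\dots,n\}$, define
$$F(x)=\frac{L\lambda^2}\ell\sum_{i=1}^nW(x^i/\lambda),\qquad f(x,\omega)=F(x)+\kappa L\lambda\Big(\sum_{i=1}^ny^i-ny^\omega\Big).$$
The functions $f(\cdot,\omega)$ average to $F$ and have $L$-Lipschitz gradients. Moreover,
$$F(0)-\inf F\le nL\lambda^2T\le\Delta,\qquad\|\nabla f-\nabla F\|^2=\kappa^2L^2\lambda^2n(n-1)\le\ell^2n\kappa^2\epsilon^2.$$

Fix a run and a copy $i$. Let $y_t$ and $p_t$ be the $y^i$-coordinates of $x_t$ and $d_t$.

**Only sample $i$ can make $p_t$ negative.** For $\omega\ne i$, Lemma 1(a) gives $|\partial_{y^i}f(x,\omega)-\kappa L\lambda|\le L\lambda$ at every $x$. If step $t$ does not use sample $i$, then (5) gives
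$$p_t-\beta_tp_{t-1}\ge L\lambda\Big(\kappa\sum_qa_q-\sum_q|a_q|\Big)\ge0.$$
Hence
$$p_{t-1}\ge0\ \text{ and }\ p_t<0\quad\Longrightarrow\quad\text{step }t\text{ uses sample }i.\tag{8}$$

**Finishing the copy forces $y_t$ to alternate.** Call the copy *finished* if $u^i_T\ne0$ at some iterate. The noise has no $u$-components. A $u$-coordinate of the iterates therefore stays zero until that coordinate of $\nabla F$ is nonzero at an earlier iterate.

Suppose the copy is finished. For $1\le j\le T$, let $t_j$ be the first $t$ at which $\nabla F(x_t)$ has a nonzero entry among $u^i_j,\dots,u^i_T$. At $x_{t_j}$ these coordinates are still zero. By Lemma 1(c), the nonzero entry is the $j$th, all later entries vanish, and $(-1)^jy_{t_j}>0$. With $t_0=1$ and $y_1=0$, it follows that $t_0<t_1<\dots<t_T$.

**Counting.** For each even $j$ with $2\le j\le T$, we have
$$y_{t_{j-2}}\ge0,\qquad y_{t_{j-1}}<0,\qquad y_{t_j}>0.$$
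The update is $y_{t+1}=\gamma_ty_t-\eta_tp_t$ with $\gamma_t,\eta_t\ge0$. Passing from $y\ge0$ to $y<0$ requires $p_t>0$, and passing from $y\le0$ to $y>0$ requires $p_t<0$.

Thus there are steps $s<s'$ in $[t_{j-2},t_j)$ with $p_s>0>p_{s'}$. By (8), some step in this interval uses sample $i$. The intervals are disjoint, so a finished copy uses its own sample at least $\lfloor T/2\rfloor$ times.

Since $cn\Delta L\epsilon^{-2}\le\frac n2\lfloor T/2\rfloor$, at least $n/2$ copies are unfinished. In those copies $u^i_T=0$ on the entire span of the iterates. There, Lemma 1(b) gives
$$\|\nabla F\|^2\ge\frac n2\cdot4\Big(\frac{L\lambda}\ell\Big)^2=2\epsilon^2.\qquad∎$$

## C Proof of Lemma 2

Call $r_l$ the *length* of a level-$l$ block. It bounds the sum of the norms of the block's steps. The children of a block have total length $r_l/3$, so its proper descendants have total length at most $r_l/2$.

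For any fixed trajectory and $s\le t$, Assumption 4, isometry of the transport and Minkowski's inequality give
$$\|G_t-G_s\|\le\big(\mathbb E_\omega\|g(x_t,\omega)-g(x_s,\omega)\|^2\big)^{1/2}\le L\sum_{i=s}^{t-1}\|\xi_i\|.\tag{9}$$

Condition on the history before the epoch, and let $\Gamma$ be the gradient norm at its first point. Since $Lr_1=\sigma/3$, (9) shows that throughout the epoch
$$\|G_t\|\le\Gamma+\sigma/2,\qquad\Gamma\le\delta_{B_1}+\sigma/3.\tag{10}$$

**Second moments.** Write $M=M_l$, and let $\mathbb E_t$ condition on everything before the draws at step $t$. At level 1,
$$(\mathbb E_t\|v_t\|^2)^{1/2}\le\tfrac32\sigma+\Gamma.$$
At level $l\ge2$, write $v_t=[g(x_t,\omega)-g(z,\omega)]+\theta g(z,\omega)$. The path from $z$ to $x_t$ has length at most $\frac32r_{l-1}$, so
$$(\mathbb E_t\|v_t\|^2)^{1/2}\le\tfrac32\alpha K_{l-1}+\theta\big(\tfrac32\sigma+\Gamma\big).$$
Because $\sqrt M\ge\max\{K_{l-1},\theta K_0\}$, both cases yield
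$$\mathbb E_t\|v_t\|^2\le M\zeta^2,\qquad\zeta:=3\alpha+\Gamma/K_0.\tag{11}$$

**Regret.** The steps $\xi_t=-d$ are the iterates of projected online gradient descent on the ball of radius $D$, for the losses $\langle v_t,\cdot\rangle$. The rates are $h_t=D\sqrt{2/V_t}$, where $V_t$ is the running sum of $\|v_s\|^2$ in the block. Initial steps with $V_t=0$ contribute nothing and are omitted. For $\|u\|\le D$, nonexpansiveness of the projection gives
$$\langle v_t,\xi_t-u\rangle\le\frac{\|\xi_t-u\|^2-\|\xi_t^+-u\|^2}{2h_t}+\frac{h_t}2\|v_t\|^2,$$
where $\xi_t^+$ is $-d$ after the update.

Let $V$ be the final value of $V_t$. We sum over the block, using that $h_t$ is nonincreasing, that $\|\xi_t-u\|\le2D$, and that $\sum_t\|v_t\|^2/\sqrt{V_t}\le2\sqrt V$. The sum is at most $2\sqrt2D\sqrt V$. Optimizing over $u$ gives
$$\sum_t\langle v_t,\xi_t\rangle\le-D\Big\|\sum_tv_t\Big\|+3D\sqrt V.\tag{12}$$

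**Expectations.** The step $\xi_t$ is fixed before $v_t$ is drawn, and $\mathbb E_tv_t=G_t-(1-\theta)m_{B^-}$. In particular $\|\sum_t\mathbb E_tv_t\|=M\delta_B$. By (11) and orthogonality of martingale differences,
$$\mathbb E\Big\|\sum_t(v_t-\mathbb E_tv_t)\Big\|\le M\zeta,\qquad\mathbb E\sqrt V\le M\zeta.$$
Taking expectations in (12), with $MD=r_l$, gives
$$\mathbb E\sum_t\langle G_t,\xi_t\rangle\le r_l\,\mathbb E\big[-\delta_B+\|m_{B^-}\|+4\zeta\big].$$

By Assumption 3, the change of $F$ exceeds $\sum_t\langle G_t,\xi_t\rangle$ by at most
$$\tfrac L2MD^2=\frac{r_l\alpha K_l}{2M}\le\frac{r_l\alpha}2.$$
Finally, (10) gives $4\zeta+\alpha/2\le14\alpha+4\delta_{B_1}/K_0$. ∎

## D Proof of Theorem 2

**Convergence.** Write $r_B$ for the length of block $B$. Since $\|m_B\|\le\delta_B+\|m_{B^-}\|$,
$$\|m_B\|\le\sum_{A\text{ is }B\text{ or an ancestor of }B}\delta_A.\tag{13}$$
The proper descendants of $A$ have total length at most $r_A/2$. Within one epoch, therefore,
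$$\sum_Br_B\|m_{B^-}\|\le\tfrac12\sum_Ar_A\delta_A,\qquad\sum_Br_B\le\tfrac32r_1.$$
Summing Lemma 2 and using $K_0\ge27$, the expected change of $F$ in an epoch is at most
$$-\tfrac12\mathbb E\sum_Ar_A\delta_A+21\alpha r_1+\frac6{K_0}r_1\mathbb E\delta_{B_1}\le-\tfrac14\mathbb E\sum_Ar_A\delta_A+21\alpha r_1.$$
Now sum over all $I$ epochs. Assumption 1 and $\Delta\le I\alpha r_1$ give
$$\mathbb E\sum_Ar_A\delta_A\le4\Delta+84I\alpha r_1\le88I\alpha r_1.$$

The level-$J$ blocks equal to or descended from $A$ have total length at most $r_A$. By (13),
$$\mathbb E\sum_{B\text{ at level }J}r_B\|m_B\|\le88I\alpha r_1.$$
Each level-$J$ block has length $\alpha/L$, and their total length is $3^{1-J}Ir_1$. By (9), the gradient at the first point of such a block is within $\alpha$ of $m_B$. Since $3^J\le3(k+1)^2$,
$$\mathbb E\|\operatorname{grad}F(\tilde x)\|\le88\cdot3^{J-1}\alpha+\alpha\le30\cdot3^J\alpha\le\frac{90(k+1)^2\sigma}{3^k}\le\epsilon.$$

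**Complexity.** For $1\le l\le J$, the definition of $K_l$ gives $K_{l-1}^2/K_l\le3K_0$. An epoch has $3^{1-l}K_1/K_l$ blocks at level $l$. Its number of steps is therefore at most
$$\sum_{l=1}^J3^{1-l}K_1\frac{M_l}{K_l}\le\tfrac32K_1\big(3K_0+\theta^2K_0^2+1\big).$$
Since $\alpha\le\epsilon\le\Delta L/\sigma$, we have $K_1\le\sigma/\alpha\le\Delta L/\alpha^2$. Hence $IK_1\le\Delta L/\alpha^2+K_1\le2\Delta L/\alpha^2$, and the number of gradients is
$$\mathcal O\Big(\frac{\Delta L}{\alpha^2}\Big(\frac\sigma\alpha+\frac{\sigma^2}{\kappa^2\alpha^2}\Big)\Big).$$
Minimality of $k$ gives $1/\alpha=\mathcal O(\epsilon^{-1}\log^2(\sigma/\epsilon))$. ∎

## E Proof of Lemma 3

**Construction.** Let $h(t)=3t^2-2t^3$ on $[0,1]$, with $h=0$ to the left and $h=1$ to the right. Then $h'$ is Lipschitz and $0\le h'\le3/2$. Define the staircase
$$\psi_\tau(y)=j+h\big(2(y-j)-\tau_j\big)\qquad\text{for }y\in[j,j+1],\ j\in\mathbb Z.$$
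It is nondecreasing, has a bounded Lipschitz derivative, and satisfies $|\psi_\tau(y)-y|\le1$. It is constant on the second half of cell $j$ if $\tau_j=0$, and on the first half if $\tau_j=1$.

Let $\varphi$ be the $T$-periodic function equal to $h(p+1)-h(p-1)$ on $[-1,T-1]$. It takes values in $[0,1]$ and equals $1$ on $[0,1]$. It vanishes outside $(-1,2)$ modulo $T$ and has integral $2$ over a period. Consequently
$$Z(p)=8+4\int_{-1}^p\big(\varphi(s)-2/T\big)ds$$
is $T$-periodic with values in $[0,16]$. With $b(t)=h((t+2)/4)$, set
$$\Lambda(p,u)=p+\sum_{j\bmod T}\Big[\tfrac12\min\{u_j,0\}^2-b(u_j)\varphi(p-j)-h(u_j)Z(p-j)\Big],$$
and let $\Lambda_\tau(y,u)=\Lambda(\psi_\tau(y),u)$. The derivatives of $\Lambda$ are
$$\partial_{u_j}\Lambda=\min\{u_j,0\}-b'(u_j)\varphi(p-j)-h'(u_j)Z(p-j),\tag{14}$$
$$\partial_p\Lambda=1-\sum_jb(u_j)\varphi'(p-j)-4\sum_jh(u_j)\varphi(p-j)+\frac8T\sum_jh(u_j).\tag{15}$$

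**Property (a).** At each $p$, at most three translates of $\varphi$ are nonzero. Thus $\partial_p\Lambda$ is bounded by an absolute constant, and so is $\partial_p^2\Lambda$ almost everywhere. The mixed derivatives $\partial_p\partial_{u_j}\Lambda$ are bounded for three indices and have size at most $12/T$ for the rest. The Hessian in $u$ is diagonal and bounded. Composing with $\psi_\tau$ gives an absolute Lipschitz constant for $\nabla W_\tau$. Also $W_\tau(0)\le0$ and $W_\tau\ge-1-3-16T\ge-17T$.

**Property (b).** Let $j$ be the cell of $y$ and $p=\psi_\tau(y)$, so that $\varphi(p-j)=1$. All three terms in (14) are nonpositive.

- If $u_j\le-1$, the first term is at most $-1$.
- If $|u_j|\le1$, the second term is at most $-9/32$.
- If $u_j\ge1$, we use (15). At most one translate of $\varphi'$ is negative at $p$, so $\partial_p\Lambda\le1+\frac32-4+1<0$. Hence $\partial_yW_\tau=\psi_\tau'\,\partial_p\Lambda-1\le-1$.

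**Properties (c) and (d).** In cell $j$, $\psi_\tau$ depends only on $\tau_j$. There, $\varphi(\psi_\tau(y)-i)=0$ unless $i\in\{j-1,j,j+1\}$. Together with (14) and $h'(0)=0$, this proves (c). For each $y$ in the cell, some value of $\tau_j$ makes $\psi_\tau'(y)=0$, which proves (d). ∎

## F Proof of Theorem 3

**The instance.** Take $\ell$ from Lemma 3 and set
$$T=\Big\lfloor\frac{\Delta L}{1088\,\ell\epsilon^2}\Big\rfloor,\qquad m=n2^T,\qquad\lambda=\frac{8\ell\epsilon}{L\sqrt m}.$$
Choose the absolute constant $c$ small enough that $T\ge192$ and $c\Delta L\epsilon^{-2}\le T/192$.

The variable $x$ consists of $m$ copies $\lambda(y^{i,\tau},u^{i,\tau})$, indexed by $i\in\{1,\dots,n\}$ and $\tau\in\{0,1\}^T$. Define
$$f(x,\omega)=\frac{L\lambda^2}\ell\sum_{i,\tau}\Big[\Lambda_\tau(y^{i,\tau},u^{i,\tau})-n\mathbf 1\{i=\omega\}\,y^{i,\tau}\Big].$$
The average over $\omega$ is $F=\frac{L\lambda^2}\ell\sum_{i,\tau}W_\tau$. Each $f(\cdot,\omega)$ has an $L$-Lipschitz gradient and differs from $F$ by a linear function. Moreover,
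$$F(0)-\inf F\le\frac{17TmL\lambda^2}\ell\le\Delta,\qquad\|\nabla f-\nabla F\|^2=\frac{64\epsilon^2}m\,2^Tn(n-1)\le64n\epsilon^2.$$

**One copy.** Fix a sequence (6), and let $n_i$ be the number of steps with $i\in\mathcal S_t$. In copy $(i,\tau)$, the scaled iterate $w_t=(y_t,u_t)$ satisfies
$$w_1=0,\qquad w_{t+1}=w_t+\nu_t\nabla\Lambda_\tau(w_t)+\nu_{t,i}\,(1,0).\tag{16}$$
Here $\nu_t=\frac L\ell\sum_\omega a_{t,\omega}$, while $\nu_{t,i}=-\frac{nL}\ell a_{t,i}$ if $i\in\mathcal S_t$ and $\nu_{t,i}=0$ otherwise. However the coefficients were selected, these numbers are the same for every $\tau$. We may therefore average over the copies by treating $\tau$ in (16) as uniformly random.

By Lemma 3(c), $w_t$ is determined by the bits of the cells visited before time $t$. At a first visit to a cell $j$, the bit $\tau_j$ is thus uniform conditionally on the bits revealed so far. By Lemma 3(d), with conditional probability at least $1/2$ we have $\partial_y\Lambda_\tau(y_t,u)=0$ for all $u$. Call such a first visit *stuck*.

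After a stuck visit, $y$ is constant until the next step with $i\in\mathcal S_t$. There are therefore at most $n_i+1$ stuck visits. Summing the conditional probabilities over time gives
$$\mathbb E_\tau[\text{number of visited cells}]\le2(n_i+1).$$
By Lemma 3(c), each visited cell makes at most three new entries of $u$ nonzero. The expected number of entries that ever become nonzero is at most $6(n_i+1)$.

**All copies.** The cost bound gives $\sum_in_i\le nT/192$. Averaged over both $i$ and $\tau$, the number of entries that ever become nonzero is at most $6(T/192+1)\le T/16$. By Markov's inequality, at least half of the $m$ copies never have more than $T/8$ nonzero entries. Lemma 3(b) then gives, at every iterate,
$$\|\nabla F(x_t)\|^2\ge\frac m2\cdot\frac1{16}\Big(\frac{L\lambda}\ell\Big)^2=2\epsilon^2.\qquad∎$$
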